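\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{On the criticality of distinguishable ferromagnets on regular graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Models fitted to high dimensional data are often found close to a phase transition. Mastromatteo and Marsili proposed an explanation: most distinguishable models, counted with the volume of the Fisher metric, lie near critical points. We prove this for zero-field Ising ferromagnets with one free non-negative coupling on each edge of a $d$-regular graph, in the limit $d\to\infty$. Whatever the graph, all but an exponentially small fraction of the Fisher volume consists of models which undergo a continuous phase transition at the fictitious inverse temperature $\beta=1$. On the complete graph with $N$ spins, the volume selects a single point inside the critical window. The total spin of a typical model, divided by $N^{3/4}$, has a limiting density proportional to $\exp(a_*x^2/2-x^4/12)$, where $a_*\approx 0.207$ is fixed by the condition $\Var(x^2)=2$. We also obtain the total volume of these families. The concentration is not due to a divergence of the volume element, which never exceeds its value for independent spins.
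\end{abstract}

\maketitle

A common way to describe the joint activity of many neurons, genes or stocks is to fit an Ising model to their measured correlations \cite{Schneidman}. The fitted couplings can then be multiplied by a fictitious inverse temperature $\beta$. In many cases the specific heat turns out to peak near $\beta=1$, that is, at the model which describes the data \cite{Mora,Tkacik}. This may point to a mechanism which tunes the system \cite{Bak}, or to unobserved variables \cite{Schwab}. Before looking for a cause, however, one should know how surprising the observation is. How many models are critical?

Mastromatteo and Marsili \cite{MM} gave this question a precise meaning. Models should be counted as different only if data can tell them apart, and this way of counting leads to the volume of the Fisher metric, or Jeffreys measure \cite{Bala}. Since the Fisher information is a susceptibility, they argued that the measure should accumulate at critical points. Their example was the Curie--Weiss ferromagnet, with one coupling and one field (see also \cite{thesis}). Carcamo and Lynn \cite{Carcamo} have recently fitted the same two-parameter family to large neural recordings, and found that the fits approach its line of first order transitions.

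The models used in inference have a separate parameter for each interacting pair, and for such families much less is known. Beretta {\em et al.} \cite{Beretta} computed the total Fisher volume for models of four spins and for some special families, but not the way in which it is distributed. The argument of Ref.~\cite{MM} does not carry over as it stands, because at a mean-field critical point only a vanishing fraction of the eigenvalues of the Fisher matrix is large. In fact its determinant is largest for independent spins. We know of no published theorem which places the Jeffreys measure at a critical point when the number of free couplings grows with the system.

Here we prove such a theorem for ferromagnets, the Ising models which describe positive dependence \cite{Lauritzen}. We take zero field and let every coupling on a $d$-regular graph range over $[0,\infty)$, with no normalization and no prescribed scale. We show that as $d\to\infty$ almost every distinguishable model has its transition at $\beta=1$. For the complete graph we go further, and identify the critical fluctuations of the typical model.

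The reason can be stated heuristically. Suppose that the $M$ couplings have mean $b/d$. The Euclidean volume available to them grows as $b^M$. Each of them contributes to the Fisher volume element a factor close to $1-m_b^2$, where $m_b$ is the spontaneous magnetization. The product $b(1-m_b^2)$ is the slope of the mean-field equation at its stable solution. It is therefore at most one, and it equals one only at the critical point. The main work is to exclude all inhomogeneous competitors, including those with very strong couplings, to which mean-field theory does not apply.

The outcome resembles the model of self-organized criticality of Cerf and Gorny \cite{Cerf}, where a feedback rule is designed to drive the temperature to its critical value. In our case there is no such rule, only a count of models. Among our tools are the mean-field approximation on graphs of large degree \cite{Basak,Eldan} and Stein's method for the quartic limit law \cite{Ellis,Chatterjee,Deb}. We prove the versions of these which we need.

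\section{Distinguishability of ferromagnetic models}

Let $G$ be a simple $d$-regular graph with $N$ vertices and $M=Nd/2$ edges. For $s\in\{-1,1\}^N$ and an edge $e=ij$ put $\phi_e=s_is_j$. A ferromagnet on $G$ is a distribution
\begin{equation}
p_J(s)=\frac{2^{-N}}{Z(J)}\exp\Big(\sum_e J_e\phi_e(s)\Big),\qquad J\in[0,\infty)^M .
\end{equation}
We also regard $J$ as a symmetric matrix with zero diagonal. Averages are written $\avg{\cdot}_J$, and $C_{ij}=\avg{s_is_j}_J$. The Fisher information $\chi(J)$ is the $M\times M$ covariance matrix of the $\phi_e$. For a fixed graph and a large number $T$ of samples, the number of distinguishable models in a region $\Omega$ is proportional to $T^{M/2}V(\Omega)$ \cite{Bala,MM}, where
\begin{equation}
V(\Omega)=\int_\Omega\sqrt{\det\chi(J)}\,dJ .
\end{equation}
The total volume $V=V([0,\infty)^M)$ is finite by Lemma~\ref{det} below. The Jeffreys measure is $\PP(\Omega)=V(\Omega)/V$.

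Let $S_J(\beta)$ be the Shannon entropy of $p_{\beta J}$. Let $m_\beta$ be the largest solution of $m=\tanh\beta m$, which is positive exactly when $\beta>1$, and put
\[
I(x)=\frac{1+x}{2}\log(1+x)+\frac{1-x}{2}\log(1-x)=\frac{x^2}{2}+\frac{x^4}{12}+\dots
\]

\begin{theorem}\label{main}
Put $\rho=d^{-1/150}$. For every $d$-regular graph with $d$ larger than an absolute constant,
\begin{equation}\label{total}
\big|\log V-M\log(e/d)\big|\le\rho M ,
\end{equation}
and there is a set $\TT$ of couplings with $\PP(\TT)\ge1-e^{-\rho M}$ which has the following property. Along any sequence of regular graphs with $d\to\infty$, and for any choice of $J\in\TT$,
\begin{equation}\label{entropy}
S_J(\beta)/N\to\log2-I(m_\beta)\qquad\mbox{for every fixed }\beta>0,
\end{equation}
and the empirical distribution of the rescaled couplings $d\cdot J_e$ tends to the exponential law of mean one.
\end{theorem}

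The specific heat per spin is $c_V=-\beta S_J'(\beta)/N$. By Eq.~(\ref{entropy}) it converges, as a measure in $\beta$, to the Curie--Weiss curve, which vanishes for $\beta<1$ and jumps to $3/2$ at $\beta=1$. No assumption is made on the geometry of the graph or on the size of $N$ relative to $d$. The exponent $1/150$ has not been optimized.

For the complete graph we can resolve the critical window. Let $m=N^{-1}\sum_is_i$. For real $a$, let $\nu_a$ be the probability law with density proportional to $\exp(ax^2/2-x^4/12)$, and let $y(a)$ be its second moment.

\begin{theorem}\label{window}
There is a unique $a_*$ such that $\Var_{\nu_{a_*}}(x^2)=2$. Put $y_*=y(a_*)$. For the complete graph, where $d=N-1$,
\begin{equation}\label{total2}
\log V=M\log(e/d)-\tfrac12(y_*-a_*)N^{3/2}+o(N^{3/2}).
\end{equation}
For every $\epsilon>0$ there is $c>0$ such that, for large $N$, the following holds with Jeffreys probability at least $1-e^{-cN^{3/2}}$. The law of $N^{1/4}m$ under $p_J$ is within $\epsilon$ of $\nu_{a_*}$ in Kolmogorov distance, and $|\sqrt N\avg{m^2}_J-y_*|\le\epsilon$.
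\end{theorem}

Numerically $a_*\approx0.207$ and $y_*\approx1.358$. Hence the susceptibility $N\avg{m^2}$ of a typical fully connected ferromagnet grows as $1.358\sqrt N$.

\subsection{Correlation inequalities and the volume element}

We use three classical properties of zero-field ferromagnets.

{\em i) Griffiths inequalities} \cite{Griffiths}. The average of any product of spins is non-negative, and is non-decreasing in each coupling.

{\em ii) Lee--Yang theorem and Newman's inequality} \cite{Newman75}. Let $Y=\sum_ib_is_i$ with all $b_i\ge0$. Then $w\mapsto\avg{e^{wY}}$ has only imaginary zeros, and $\avg{Y^{2k}}\le(2k-1)!!\,\avg{Y^2}^k$.

{\em iii) Random cluster representation} \cite{Grimmett}. There is a random subgraph $\omega_J$ such that giving independent uniform signs to its clusters produces $p_J$. It is stochastically increasing in $J$. It dominates independent percolation with edge probabilities $\tanh J_e$, which are at least $1-e^{-J_e}$.

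We also use Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Take an $n\times n$ correlation matrix with mean off-diagonal entry $\bar c$. Separating the constant vector, and applying the arithmetic-geometric mean inequality on its orthogonal complement, we find that its determinant is at most
\begin{equation}\label{equi}
\big(1+(n-1)\bar c\big)(1-\bar c)^{n-1}\le n(1-\bar c)^{n-1}.
\end{equation}
In what follows $K$ denotes absolute constants, which may change from line to line.

\begin{lemma}\label{det}
(a) Let $E$ be a set of edges, let $D_k$ be the set of vertices joined to $k$ by an edge of $E$, and let $C_{D_k}$ be the corresponding principal submatrix of $C$. Then
\[
\det\chi\le\prod_{e\notin E}(1-C_e^2)\prod_k(\det C_{D_k})^{1/2}.
\]
In particular $\sqrt{\det\chi}\le\prod_e\sech J_e\le1$.

(b) If the row sums of $J$ are at most $2$, and $h=Js$, then
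\[
\log\sqrt{\det\chi}\ge-\frac d2\sum_i\avg{h_i^2+Kh_i^4}_J-KN .
\]
\end{lemma}

\pf (a) Fischer's inequality removes the edges outside $E$, each at the price of its variance $1-C_e^2$. Order the edges of $E$. The determinant of a covariance matrix is the product of the residual variances obtained by regressing each variable on the earlier ones. Using fewer regressors can only increase these variances. Every edge belongs to two stars, so $(\det\chi_E)^2$ is at most the product over $k$ of the covariance determinants of $(s_ks_i)_{i\in D_k}$. The matrix of second moments of this vector is $C_{D_k}$, and it dominates the covariance. For the last assertion take $E=\emptyset$ and use $C_e\ge\tanh J_e$.

(b) For $e=ij$ define $f_e=s_is_j/[4p_J(s_i,s_j\,|\,\mbox{other spins})]$. Summing first over $s_i$ and $s_j$ gives $\avg{f_e}=0$ and $\avg{f_e\phi_{e'}}=\delta_{ee'}$. The joint covariance of $(f,\phi)$ is positive semidefinite, so ${\rm Cov}(f)\succeq\chi^{-1}$. It follows that $1/\det\chi\le\prod_e\avg{f_e^2}$. Let $h_i'$ and $h_j'$ be the fields on $i$ and $j$ with the edge $e$ removed. Then
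\[
\avg{f_e^2}\le e^{2J_e}\avg{\cosh^2h_i'\cosh^2h_j'}\le e^{6J_e}\avg{e^{h_i^2+h_j^2}} .
\]
Since $|h_i|\le2$, the logarithm of the right side is at most $6J_e+\avg{h_i^2+h_j^2+Kh_i^4+Kh_j^4}$. Summing over edges gives (b). \epf

\section{Counting models on graphs of large degree}

From now on $d$ is larger than a suitable absolute constant. We set
\[
\ell=(\log d)^3,\qquad\tau=\ell/d,\qquad\eta=d^{-1/70},\qquad\gamma=\rho^{1/4}=d^{-1/600}.
\]
The {\em weak part} of $J$ is the matrix $A$ with entries $A_e=\min(J_e,\tau)$. Its row sums are $r_i\le\ell$, and their mean is $\alpha=2N^{-1}\sum_eA_e$. We treat $A$ by mean-field theory, and pass from $A$ to $J$ by the Griffiths inequalities.

\subsection{Weak and strong couplings}

In the model $p_A$ write $h=As$ and $\mu_i=\tanh h_i$. Then $s_j-\mu_j$ is orthogonal to every function of the spins other than $s_j$. For $i\ne j$, $\mu_i$ differs from such a function by at most $A_{ij}$. Hence $|\avg{\mu_i(s_j-\mu_j)}_A|\le2A_{ij}$, and so
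\begin{equation}\label{callen}
|\avg{s_is_j}_A-\avg{\mu_i\mu_j}_A|\le2A_{ij},\qquad|\avg{(s_i-\mu_i)(s_j-\mu_j)}_A|\le2A_{ij}.
\end{equation}
The mean-field functional is $F(x)=\frac12x^TAx-\sum_iI(x_i)$, for $x\in[-1,1]^N$. The next lemma is a form of the known mean-field bound \cite{Basak,Eldan}. The use of a Gaussian channel follows Refs.~\cite{Eldan,Alaoui}.

\begin{lemma}\label{mf}
Let $A$ be any couplings on $G$ with $0\le A_e\le L/d$, where $1\le L\le d^{1/3}$. Then
\[
\max F\le\log Z(A)\le\avg{F(\mu)}_A+KLd^{-1/3}N .
\]
\end{lemma}

\pf The first inequality is the Gibbs variational principle for product measures. For the second, let $g=h+\epsilon\xi$, where $\xi$ is an independent standard Gaussian vector and $\epsilon=d^{-1/6}$. The mutual information of $s$ and $g$ is at most $\frac12\log\det(1+ACA/\epsilon^2)$, with $C$ the correlation matrix of $p_A$. Since $\frac12\log(1+x^2)\le x$ for $x\ge0$, this is at most $1/\epsilon$ times the sum of the singular values of $AC^{1/2}$. It is therefore at most $\|A\|_F\sqrt N/\epsilon\le NLd^{-1/3}$.

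The conditional entropy of $s$ given $g$ is at most the cross entropy with independent spins in the fields $g_i$, which is
\[
\sum_i\EE[\log2\cosh g_i-s_ig_i]\le\sum_i\avg{\log2\cosh h_i-\mu_ih_i}+\frac{N\epsilon^2}2=\sum_i\avg{\log2-I(\mu_i)}+\frac{N\epsilon^2}2 .
\]
The sum of these two bounds controls the entropy $S$ of $p_A$. Finally $\log Z=\frac12\avg{s^TAs}+S-N\log2$, and by Eq.~(\ref{callen}) the first term is within $NL^2/d$ of $\frac12\avg{\mu^TA\mu}$. \epf

Let $A$ again be the weak part of $J$. We have $F(|x|)\ge F(x)$, and on $[0,1]^N$ the function $F$ is strictly concave in the variables $x_i^2$. So it has a unique non-negative maximizer $z$, which satisfies $z_i=\tanh t_i$ with $t=Az$. Put
\[
\Lambda_i=t_i/\tanh t_i\in[1,1+\ell],
\]
with $\Lambda_i=1$ when $t_i=0$, and regard $\Lambda$ as a diagonal matrix. We need two facts:
\begin{equation}\label{stab}
A\preceq\Lambda,\qquad1-z_i^2\le\Lambda_i^{-3}.
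\end{equation}
The second is the elementary inequality $\cosh t\le(\sinh t/t)^3$ \cite{Mitrinovic}. For the first, note that $A$ has no positive entry between the sets $\{z_i=0\}$ and $\{z_i>0\}$. On the former set the claim is the second order condition for a maximum. On the latter it follows from the identity $x^T(\Lambda-A)x=\sum_{e=ij}A_ez_iz_j(x_i/z_i-x_j/z_j)^2$.

Since $Az=\Lambda z$, we also have
\[
F(z)-F(x)=\tfrac12x^T(\Lambda-A)x+\sum_i\Big[I(x_i)-I(z_i)-\tfrac12\Lambda_i(x_i^2-z_i^2)\Big]\ge\frac1{12}\sum_i(x_i^2-z_i^2)^2 .
\]
Here we used that $r\mapsto I(\sqrt r)$ has derivative $\Lambda_i/2$ at $z_i^2$ and second derivative at least $1/6$. Lemma~\ref{mf} gives $\avg{F(z)-F(\mu)}_A\le d^{-1/4}N/12$. Split this into the non-negative parts $F(z)-F(|\mu|)$ and $F(|\mu|)-F(\mu)$. With $\sigma_i=\pm1$ the sign of $\mu_i$ (taken positive at zero), we obtain
\begin{equation}\label{close}
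\sum_i\avg{(\mu_i^2-z_i^2)^2}_A\le d^{-1/4}N,\qquad\sum_{i,k}A_{ik}\avg{|\mu_i\mu_k|\,1_{\sigma_i\ne\sigma_k}}_A\le d^{-1/4}N .
\end{equation}
On a general graph, different regions may order with different signs. The next lemma shows that the neighbors of a given vertex nevertheless order together, apart from edges of small total weight.

\begin{lemma}\label{align}
There is a set $\mathcal X$ of edges with $\sum_{e\in\mathcal X}A_e\le\eta N$ such that $\avg{s_is_j}_J\ge z_iz_j-3\eta$ whenever $ik$ and $jk$ are distinct edges outside $\mathcal X$.
\end{lemma}

\pf Put $\epsilon_i=\avg{\,||\mu_i|-z_i|\,}_A$ and $\pi_{ik}=p_A(\sigma_i\ne\sigma_k)$. Since $(|\mu_i|-z_i)^4\le(\mu_i^2-z_i^2)^2$, Eq.~(\ref{close}) gives $\sum_i\epsilon_i\le d^{-1/16}N$, and then
\begin{equation}\label{signs}
\sum_{i,k}A_{ik}z_iz_k\pi_{ik}\le d^{-1/4}N+2\ell\sum_i\epsilon_i\le3\ell d^{-1/16}N .
\end{equation}
Let $b_{ik}=\avg{|\mu_i-z_i\sigma_k|}_A$, so that $b_{ik}\le\epsilon_i+2z_i\pi_{ik}$. If $z_k\le d^{-1/32}$, then $\sum_iA_{ik}z_i=t_k\le2d^{-1/32}$. For the other vertices $k$ we use Eq.~(\ref{signs}). Together these give
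\[
\sum_{i,k}A_{ik}b_{ik}\le K\ell d^{-1/32}N\le\eta^2N .
\]
Let $\mathcal X$ consist of the edges $ik$ with $\max(b_{ik},b_{ki})>\eta$. Its weight is at most $\eta N$. If $ik,jk\notin\mathcal X$, then $\avg{\mu_i\mu_j}_A\ge z_iz_j-b_{ik}-b_{jk}\ge z_iz_j-2\eta$. The claim follows from Eq.~(\ref{callen}) and $J\ge A$. \epf

It remains to control the couplings above the cutoff. Call an edge {\em locked} if $1-\avg{\phi_e}_J\le d^{-20}$.

\begin{lemma}\label{locked}
For any set $U$ of vertices, at most $K|U|\tau^{-1}\log d$ edges inside $U$ have $J_e\ge\tau$ and are not locked.
\end{lemma}

\pf Let $n=\lceil20\log_2d\rceil$. Consider independent percolation with parameter $p=1-e^{-\tau/n}$ on the edges inside $U$ with $J_e\ge\tau$. Let $q_e$ be the probability that it fails to connect the ends of such an edge $e$. The subgraph $\omega_J$ dominates the union of $n$ independent copies of this percolation, so $1-\avg{\phi_e}_J\le q_e^n$. An edge which is not locked therefore has $q_e>1/2$. On the other hand, $e$ is an open bridge with probability at least $pq_e$, and the open bridges form a forest. Hence $p\sum_eq_e\le|U|$, and at most $2|U|/p$ edges have $q_e>1/2$. \epf

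\subsection{The total volume}

The following estimate is the center of the proof. The numbers $\Lambda_i$ exceed one wherever the weak part of the model is ordered, so the estimate says that order is exponentially rare.

\begin{lemma}\label{upper}
$\displaystyle\int\sqrt{\det\chi(J)}\;\prod_i\Lambda_i(J)^{d/8}\,dJ\le(e/d)^Me^{\rho M}$.
\end{lemma}

\pf Round each $\Lambda_i$ up to a multiple $\bar\Lambda_i$ of $1/d$. Then $1\le\bar\Lambda_i\le2\ell$, and $\bar\Lambda$ takes at most $(2\ell d)^N$ values. Put $w_e=(\bar\Lambda_i\bar\Lambda_j)^{1/2}$ for $e=ij$, and $U=\{i:\bar\Lambda_i\ge2\}$. Assign each edge to the first of the following classes which applies:
\begin{itemize}
\item[$E_1$:] the edge is locked;
\item[$E_2$:] the edge lies inside $U$ and has $J_e\ge\tau$;
\item[$E_3$:] the edge belongs to $\mathcal X$;
\item[$E_4$:] all other edges.
\end{itemize}

Apply Lemma~\ref{det}(a) with $E=E_4$. Divide $D_k$ into at most $2/\eta$ groups, in each of which $z_i^2$ varies by at most $\eta$. By Lemma~\ref{align}, the mean correlation $\bar c$ in a group of two or more vertices satisfies $1-\bar c\le1-z_i^2+4\eta$ for every member $i$. Fischer's inequality and Eq.~(\ref{equi}) give
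\[
\det C_{D_k}\le(d/\eta)^{2/\eta}\prod_{i\in D_k}(1-z_i^2+4\eta).
\]
By Eq.~(\ref{stab}), $1-z_i^2+4\eta\le\bar\Lambda_i^{-3}(1+K\eta\ell^3)$. Therefore
\[
\sqrt{\det\chi}\le e^{K\eta\ell^3M}d^{-9|E_1|}\prod_{e\in E_4}w_e^{-3/2}.
\]
To make this integrable, take its geometric mean with the bound $\prod_e\sech J_e$, with weights $1-1/d$ and $1/d$. Put $\psi(x)=(\sech x)^{1/d}$, so that $\psi\le1$ and $\int_0^\infty\psi\le2d$. We get
\begin{equation}\label{point}
\sqrt{\det\chi}\le e^{K\eta\ell^3M}d^{-8|E_1|}\prod_{e\in E_4}w_e^{-3/2}\prod_e\psi(J_e).
\end{equation}

Next multiply the right side by the three factors
\[
\exp\Big(M-d\sum_e\frac{A_e}{w_e}\Big),\qquad\exp\Big(2\sqrt\eta M-\frac d{\sqrt\eta}\sum_{e\in E_3}A_e\Big),\qquad d^{-8|E_2|}\prod_i\bar\Lambda_i^{d/8}.
\]
Each of them is at least one. For the first, test $A\preceq\bar\Lambda$ on the vector with entries $\bar\Lambda_i^{-1/2}$. For the second, use Lemma~\ref{align}. For the third, Lemma~\ref{locked} gives $8|E_2|\log d\le K|U|d/\log d$, while the product is at least $2^{|U|d/8}$.

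For fixed $\bar\Lambda$ and fixed classes the resulting bound is a product over edges. We sum it over all assignments of classes, and integrate over each $J_e$. The only constraint we keep is that an edge of $E_4$ inside $U$ has $J_e<\tau$. An edge which is not inside $U$ has $w_e\le2\sqrt\ell$. Hence one edge contributes at most
\[
4d^{-7}+\Big(\frac{\sqrt\eta}d+2de^{-\ell}\Big)+w_e^{-3/2}\Big(\frac{w_e}d+2de^{-\sqrt\ell/2}\Big)\le\frac{1+K\sqrt{\eta\ell}}{d\sqrt{w_e}} .
\]
The three terms on the left come from $E_1\cup E_2$, from $E_3$ and from $E_4$. Now $\prod_ew_e^{-1/2}=\prod_i\bar\Lambda_i^{-d/4}$. This absorbs both the product in the third factor and the product in the statement. After summing over $\bar\Lambda$, the integral is at most $(e/d)^M\exp(K\sqrt{\eta\ell}\,M)$, and $K\sqrt{\eta\ell}\le\rho$. \epf

Since $\Lambda_i\ge1$, this gives the upper bound in Eq.~(\ref{total}). For the lower bound, let the $J_e$ be independent exponential variables of mean $b/d$, with $b=1-d^{-1/3}$. Consider the event that the couplings at a given vertex are all at most $\tau$ and have sum at most one. It is decreasing and has probability at least $1/2$. By the Harris inequality \cite{BLM} it holds at all vertices with probability at least $2^{-N}$. By a Chernoff bound, $(d/b)\sum_eJ_e<bM$ has probability at most $e^{-Md^{-2/3}/2}\le2^{-N-1}$. Outside this last event the joint density is at most $(d/b)^Me^{-bM}$. So the set of $J$ with $J=A$ and all $r_i\le1$ has Lebesgue measure at least
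\[
2^{-N-1}(b/d)^Me^{bM}\ge(e/d)^Me^{-Kd^{-1/3}M}.
\]
On this set $F(x)\le\sum_i[x_i^2/2-I(x_i)]$, so $z=0$. Also $|h_i|\le1$, which implies $|h_i|\le2|\mu_i|$. Equation~(\ref{close}) gives $\sum_i\avg{h_i^2}\le4d^{-1/8}N$, and Lemma~\ref{det}(b) gives $\sqrt{\det\chi}\ge e^{-Kd^{-1/8}M}$. This proves Eq.~(\ref{total}).

\subsection{Typical couplings}

By Lemma~\ref{upper}, Eq.~(\ref{total}) and Markov's inequality, $\sum_i\log\Lambda_i\le16\rho N$ outside a set of Jeffreys probability at most $e^{-2\rho M}$. Testing $A\preceq\Lambda$ on the constant vector, and using $\Lambda_i-1\le2\ell\log\Lambda_i$, we then get
\begin{equation}\label{alpha}
\alpha\le1+32\ell\rho .
\end{equation}

This allows a comparison with a product measure. Let $Q$ be the law under which the $J_e$ are independent with density $e^{-d\min(x,\tau)}\psi(x)/q$. The normalization is $q=(1+O(d^{-2}))/d$. The mean of $A_e$ under $Q$ is also $(1+O(d^{-2}))/d$, and the law of $d\cdot J_e$ is within $O(d^{-2})$ of the exponential law in total variation. Since $(\det\chi)^{1/(2d)}\le\prod_e\psi(J_e)$ and $d\sum_eA_e=M\alpha$,
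\begin{equation}\label{W}
\sqrt{\det\chi}\;dJ\le(e/d)^Me^{N+W(J)}\,dQ,\qquad W=M(\alpha-1)+\frac{d-1}{2d}\log\det\chi .
\end{equation}
On the event (\ref{alpha}), the density of $\PP$ with respect to $Q$ is therefore at most
\begin{equation}\label{density}
e^{33\ell\rho M}(\det\chi)^{1/4}\le e^{33\ell\rho M}.
\end{equation}

We define $\TT$ by the following conditions, where $P$ is the $N\times N$ matrix with all entries $1/N$ and $\|\cdot\|$ is the operator norm.
\begin{itemize}
\item[(T1)] $\det\chi\ge e^{-\gamma M}$.
\item[(T2)] $\sum_i|r_i-1|\le\gamma N$.
\item[(T3)] The empirical distribution of the $d\cdot J_e$ is within $\gamma$ of the exponential law in Kolmogorov distance.
\item[(T4)] If $G$ is complete, $\|A-P\|\le\gamma$.
\end{itemize}
Under $Q$, each of (T2)--(T4) fails with probability at most $\exp(-\gamma^2M/(K\ell^2))$, by standard inequalities \cite{BLM}. For (T2), the sum has mean at most $K\ell N/\sqrt d$ and changes by at most $2\tau$ when one coupling changes, so the bounded differences inequality applies. For (T3) use the Dvoretzky--Kiefer--Wolfowitz inequality. For (T4), Hoeffding's inequality and a $1/4$-net of the sphere give, for any independent entries in $[0,\tau]$,
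\begin{equation}\label{net}
{\rm Prob}\big(\|A-\EE A\|>t\big)\le2\cdot9^Ne^{-t^2/(4\tau^2)},
\end{equation}
and under $Q$ we have $\|\EE A-P\|=O(1/N)$.

Now $\gamma^2=\sqrt\rho$ is much larger than $\ell^3\rho$. By Eq.~(\ref{density}), each of the four conditions fails on the event (\ref{alpha}) with Jeffreys probability at most $e^{-2\rho M}$. Hence $\PP(\TT)\ge1-5e^{-2\rho M}\ge1-e^{-\rho M}$.

\subsection{Dependence on the fictitious temperature}

To finish the proof of Theorem~\ref{main} we must show Eq.~(\ref{entropy}). Fix a sequence with $d\to\infty$ and $J\in\TT$. We first show that the excess couplings $X=J-A$ are negligible.

Let $\bar c_k$ be the mean correlation between distinct neighbors of $k$ under $p_J$. Lemma~\ref{det}(a) with all edges, Eq.~(\ref{equi}) and (T1) give $\sum_k\bar c_k\le2\gamma N$. By positivity of correlations, $\avg{(As)_k^2}_J\le\ell^2(\bar c_k+1/d)$. Convexity of $\log Z$ and the Cauchy--Schwarz inequality then give
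\begin{equation}\label{small}
\log Z(J)-\log Z(X)\le\tfrac12\avg{s^TAs}_J\le\ell\sqrt\gamma\,N=o(N).
\end{equation}
The left side equals $\log\avg{e^{s^TAs/2}}_X$. Let $n$ be the number of clusters of $\omega_X$. Condition on $\omega_X$, and apply the variational principle with independent cluster signs of mean $x$. Under this trial measure every pair of spins has $\EE\,s_is_j\ge x^2$. After using Jensen's inequality for the average over $\omega_X$, we see that the left side of Eq.~(\ref{small}) is at least $\alpha Nx^2/2-I(x)\,\EE n$. By (T2), $\alpha\to1$. Taking $x$ arbitrarily small shows that $\EE n/N\to1$.

At most $2(N-n)$ vertices are non-isolated in $\omega_X$. Vertex $i$ is non-isolated with probability at least $1-e^{-\xi_i}$, where $\xi_i=\sum_jX_{ij}$. So $\sum_i\min(\xi_i,1)=o(N)$. For $B=\{i:\xi_i\ge1\}$ this means that $|B|=o(N)$ and $\sum_{i\notin B}\xi_i=o(N)$. We claim that, for fixed $\beta$,
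\begin{equation}\label{shift}
\log Z(\beta J)=\beta\sum_eX_e+\log Z(\beta A)+o(N).
\end{equation}
The upper bound follows from $\phi_e\le1$. For the lower bound, consider the map which sets all spins in $B$ to $+1$. It is $2^{|B|}$ to one. It changes $\sum_eA_e\phi_e$ by at most $2\sum_{i\in B}r_i$, which is $o(N)$ by (T2). On its image, $\sum_eX_e\phi_e\ge\sum_eX_e-2\sum_{i\notin B}\xi_i$. This proves Eq.~(\ref{shift}).

Finally $x^TAx\le\sum_ir_ix_i^2$, with equality for constant $x$. Lemma~\ref{mf} and (T2) give
\[
N^{-1}\log Z(\beta A)\to\max_x\,[\beta x^2/2-I(x)].
\]
The limit is differentiable in $\beta$, with derivative $m_\beta^2/2$. So the convex functions $N^{-1}[\log Z(\beta J)-\beta\sum_eX_e]$ converge to it together with their derivatives. Since $S_J(\beta)=N\log2+(1-\beta\partial_\beta)\log Z(\beta J)$, the term linear in $\beta$ drops out, and Eq.~(\ref{entropy}) follows. The statement on the empirical distribution is (T3). This proves Theorem~\ref{main}. \epf

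\section{The case of fully connected ferromagnets}

Let now $G$ be complete. Condition (T4) says that the weak part of a typical model is close to $P$, but only to a precision much coarser than the width $N^{-1/2}$ of the critical window. We therefore need a limit theorem in which the position in the window is read from the largest eigenvalue alone. Part (a) below extends the classical Curie--Weiss limit law \cite{Ellis}, and its proof follows the approach of Refs.~\cite{Chatterjee,Deb}. The bounds of Ref.~\cite{Deb} require much more regular row sums than are available here.

\begin{lemma}\label{stein}
Consider a sequence of couplings $A$ on complete graphs, with $0\le A_e\le\tau$ and $\|A-P\|=O(\gamma)$. Let $\lambda$ be the largest eigenvalue of $A$.

(a) If $\sqrt N(\lambda-1)\to a\in\mathbb R$, then $N^{1/4}m$ converges to $\nu_a$ under $p_A$, in law and in all moments. Moreover $\sum_i\avg{h_i^2}_A=(y(a)+o(1))\sqrt N$ and $\sum_i\avg{h_i^4}_A=O(\ell^4)$.

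(b) If $\sqrt N(\lambda-1)\to+\infty$, then $\liminf\avg{m^2}_A/(\lambda-1)\ge3/2$.
\end{lemma}

\pf All averages and norms $\|\cdot\|_p$ refer to $p_A$. Put $v=\max(\|m\|_2,N^{-1/4})$. Positivity of correlations gives $\|h_i\|_2\le N\tau\|m\|_2$. By Newman's inequality, $\|m\|_p=O(v)$ and $\|h_i\|_p=O(\ell v)$ for every fixed $p$.

Let $R=A-P$, so that $h_i-m=(Rs)_i$. Write $Rs=R(s-\mu)+R\mu$. By Eq.~(\ref{callen}) the covariance matrix of $s-\mu$ has norm at most $1+2\ell$. Also $\|R\|_F=O(\ell)$ and $|\mu_i|\le|h_i|$. Therefore
\begin{equation}\label{fields}
\frac1N\sum_i\|h_i-m\|_2^2=O(\ell^3/N+\gamma^2\ell^2v^2)\le\gamma v^2
\end{equation}
for large $N$.

Let $u\ge0$ be the Perron eigenvector of $A$, normalized by $\sum_iu_i^2=N$, and let $\bar u$ be the mean of its entries. We have $\lambda=1+O(\gamma)$ and $\lambda=\bar u^2+u^TRu/N$, so $\bar u=1+O(\gamma)$. The eigenvalue equation gives $u_i\le2\ell$. Define
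\[
Y=\frac1{Nv}\sum_iu_is_i=\frac1{\lambda Nv}\sum_iu_ih_i .
\]
Then $|vY|\le1$, and Eq.~(\ref{fields}) gives $\|Y-m/v\|_2=O(\sqrt\gamma)$. By Newman's inequality all moments of $Y$ are bounded.

For any function $g$ of the spins, $\avg{(s_i-\mu_i)g}=\avg{(1-\mu_i^2)\partial_ig}$, where $\partial_ig$ is half the difference between the values at $s_i=1$ and $s_i=-1$. Take $g=f(Y)$ with $f'$ and $f''$ bounded, multiply by $u_i/(Nv^3)$, and sum over $i$. Since
\[
\partial_ig=\frac{u_i}{Nv}\Big[f'(Y)+O\Big(\frac\ell{Nv}\Big)\Big],\qquad\avg{\mu_i^2}=O(\ell^2v^2),\qquad Nv^4\ge1,
\]
the right side becomes $\avg{f'(Y)}/(Nv^4)+o(1)$. For the left side put $\kappa(x)=x-\tanh x$. Then
\[
\frac1N\sum_iu_i(s_i-\mu_i)=(1-\lambda)vY+\frac1N\sum_iu_i\kappa(h_i).
\]
We have $|\kappa(x)-\kappa(x')|\le|x-x'|(x^2+x'^2)$. By H\"older's inequality and Eq.~(\ref{fields}), the last sum differs from $\kappa(vY)$ by $O(\ell^2\sqrt\gamma\,v^3)$ in $L^{3/2}$. Since $f(Y)$ is bounded in $L^3$, we arrive at
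\begin{equation}\label{identity}
\frac{\avg{f'(Y)}}{Nv^4}+\frac{\lambda-1}{v^2}\avg{Yf(Y)}=\frac{\avg{\kappa(vY)f(Y)}}{v^3}+o(1).
\end{equation}
We shall use that $x^4/5\le x\kappa(x)\le x^4/3$ for $|x|\le1$, and that $\kappa(x)=x^3/3+O(|x|^5)$.

(a) Suppose that $N^{1/4}v\to\infty$ along a subsequence. Then $\avg{Y^2}\to1$. With $f(x)=x$, the left side of Eq.~(\ref{identity}) tends to zero, while the right side is at least $1/5-o(1)$. This is impossible, so $v=O(N^{-1/4})$. After rescaling, Eq.~(\ref{identity}) shows that any limit law $\nu$ of $N^{1/4}m$ satisfies
\[
\int\big[f'(x)+(ax-x^3/3)f(x)\big]\,d\nu=0
\]
for all smooth $f$ of compact support. This is the equation $\nu'=(ax-x^3/3)\nu$ in the sense of distributions, so $\nu=\nu_a$. The other claims follow from the moment bounds and Eq.~(\ref{fields}).

(b) Apply (a) to $A/\lambda\le A$. The Griffiths inequalities give $\liminf\sqrt N\avg{m^2}\ge y(0)=\sqrt{12}\,\Gamma(3/4)/\Gamma(1/4)>1$. So eventually $v^2=\avg{m^2}$, and $\avg{Y^2}\to1$. Suppose that $(\lambda-1)/v^2\to b\in(2/3,\infty]$ along a subsequence. Then $v\to0$. Equation~(\ref{identity}) with $f(x)=x$ shows that $b$ is finite, and hence $Nv^4\to\infty$. By Eq.~(\ref{identity}) again, any limit law of $Y$ is carried by the zeros of $x^3/3-bx$. It is symmetric and has second moment one, so its Laplace transform is
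\[
1-\frac1{3b}+\frac1{3b}\cosh\big(\sqrt{3b}\,w\big).
\]
Because $1-3b<-1$, this function has zeros off the imaginary axis. By Newman's inequality the functions $\avg{e^{wY}}$ converge to it locally uniformly along a further subsequence. Hurwitz's theorem then contradicts the Lee--Yang theorem. \epf

\subsection{Selection of a point in the critical window}

We now prove Theorem~\ref{window}. The proof shows that a position $a$ in the window gains $aN^{3/2}/2$ in the logarithm of the Euclidean volume, and loses $y(a)N^{3/2}/2$ in the logarithm of the volume element.

{\em The variational problem.} Integration by parts gives $\int x^4d\nu_a=3+3ay$. Hence
\[
y'=\tfrac12\Var_{\nu_a}(x^2)=\tfrac12(3+3ay-y^2).
\]
By Lemma~\ref{stein}(a) with constant couplings, $\nu_a$ inherits Newman's inequality, so $\Var_{\nu_a}(x^2)\le2y^2$. At a point where $y'=1$ we therefore have $y\ge1$, then $3ay=y^2-1\ge0$, and then $y''=(y+3a)/2>0$. So every stationary point of $a-y(a)$ is a strict local maximum. This function tends to $-\infty$ at both ends, since $y\ge0$ and $y(a)\sim3a$ as $a\to+\infty$. It thus has exactly one stationary point $a_*$, which is its global maximum.

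{\em Lower bound on the volume.} Let the $J_e$ be independent exponential variables of mean $b/d$, with $b=1+a_*/\sqrt N$. With probability tending to one,
\[
J=A,\qquad\max_ir_i\le2,\qquad|\alpha-b|\le\ell/N,\qquad\|A-P\|\le\ell^2/\sqrt N .
\]
These follow from a union bound, a Chernoff bound, Chebyshev's inequality and Eq.~(\ref{net}), respectively. On this set the joint density is $(d/b)^Me^{-M\alpha/b}$. So its Lebesgue measure is at least $(e/d)^M\exp[a_*N^{3/2}/2-O(N\ell)]$.

Write $A$ in blocks with respect to the constant vector and its orthogonal complement. The Schur complement gives
\[
0\le\lambda-\alpha\le\frac{\|A-P\|^2}{\lambda-\|A-P\|}=O(\ell^4/N).
\]
Thus $\sqrt N(\lambda-1)\to a_*$ along every sequence chosen from these sets. Lemmas~\ref{stein}(a) and \ref{det}(b) give $\log\sqrt{\det\chi}\ge-(y_*+o(1))N^{3/2}/2$ along every such sequence, and hence uniformly. This is the lower bound in Eq.~(\ref{total2}).

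{\em Upper bound on the volume.} Let $\mathcal L\subset\mathbb R^M$ be the $N$-dimensional space of vectors of the form $(x_i+x_j)_{i<j}$. For each $s$, the vector $\phi(s)$ differs from $\big((s_i-m)(s_j-m)\big)_{i<j}$ by an element of $\mathcal L$. The latter vector has squared length at most $N^2(1-m^2)^2/2$. So the block of $\chi$ on $\mathcal L^\perp$ has trace at most $N^2\avg{(1-m^2)^2}_J/2$, while the block on $\mathcal L$ has trace at most $M$. Fischer's inequality and the arithmetic-geometric mean inequality give, for every $J$,
\begin{equation}\label{sharp}
\log\det\chi\le(M-N)\log\avg{(1-m^2)^2}_J+KN\log N .
\end{equation}

Take any sequence of $J\in\TT$. Put $a_J=\sqrt N(\lambda-1)$, where $\lambda$ is the largest eigenvalue of the weak part $A$, and put $y_J=\sqrt N\avg{m^2}_J$. Since $(1-m^2)^2\le1-m^2$, Eq.~(\ref{sharp}) and (T1) imply $\avg{m^2}_J\to0$. Now insert $\avg{m^4}_J\le3\avg{m^2}_J^2$ in Eq.~(\ref{sharp}), and use $\alpha\le\lambda$. The exponent $W$ of Eq.~(\ref{W}) then satisfies
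\begin{equation}\label{final}
\frac{2W}{N^{3/2}}\le\frac{N-1}N\big[a_J-(1-o(1))\,y_J\big]+o(1).
\end{equation}
Pass to a subsequence on which $a_J\to a_\infty$ and $y_J\to y_\infty$ in the extended real line. We have $y_J\ge y_A=\sqrt N\avg{m^2}_A$, and by (T4) Lemma~\ref{stein} applies to $A$. If $a_\infty=-\infty$, the right side of Eq.~(\ref{final}) tends to $-\infty$. If $a_\infty=+\infty$, the same holds by part (b) of the lemma. If $a_\infty$ is finite, part (a) gives $y_\infty\ge y(a_\infty)$. In all cases
\begin{equation}\label{limsup}
\limsup2W/N^{3/2}\le a_*-y_* ,
\end{equation}
and equality requires $a_\infty=a_*$ and $y_\infty=y_*$. As the sequence was arbitrary, Eq.~(\ref{limsup}) also holds for $\sup_\TT W$. Since $V\le2V(\TT)$, Eq.~(\ref{W}) gives the upper bound in Eq.~(\ref{total2}).

{\em The law of the magnetization.} We compare $p_J$ with $p_A$ by a variant of an inequality of Newman \cite{Newman80}. Give each cluster of $\omega_A$ a mass $x$ equal to $N^{-3/4}$ times its size. The characteristic function of $N^{1/4}m$ is $\EE\prod\cos(tx)$, and its second moment is $\EE\sum x^2$, where the product and the sum run over clusters. The same holds for $\omega_J$, and the two subgraphs can be coupled so that $\omega_A\subseteq\omega_J$. Merging clusters of masses $x$ and $x'$ changes the product by at most $|\sin tx\,\sin tx'|\le t^2xx'$, and increases the sum by $2xx'$. Therefore
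\begin{equation}\label{char}
\Big|\avg{e^{itN^{1/4}m}}_J-\avg{e^{itN^{1/4}m}}_A\Big|\le\frac{t^2}2\,(y_J-y_A).
\end{equation}

Consider a sequence in $\TT$ with $2W/N^{3/2}\to a_*-y_*$. By the equality case above, $a_J\to a_*$ and $y_J\to y_*$. By Lemma~\ref{stein}(a), $y_A\to y_*$ and $N^{1/4}m$ converges to $\nu_{a_*}$ under $p_A$. By Eq.~(\ref{char}) it does so under $p_J$ as well, and the convergence holds in Kolmogorov distance because $\nu_{a_*}$ has no atoms.

Let $\mathcal B$ be the set of $J\in\TT$ for which the conclusion of Theorem~\ref{window} fails with a given $\epsilon$. It follows that there is $c'>0$ with $2W/N^{3/2}\le a_*-y_*-c'$ on $\mathcal B$ for large $N$. Equations~(\ref{W}) and (\ref{total2}) give $\PP(\mathcal B)\le e^{-c'N^{3/2}/3}$. The complement of $\TT$ has probability at most $e^{-\rho M}$, which is smaller. This proves Theorem~\ref{window}. \epf

\section{Discussion}

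For zero-field ferromagnets on regular graphs of large degree, the proposal of Ref.~\cite{MM} holds in a strong form. A model chosen uniformly among the distinguishable ones sets the scale of its own couplings, and the scale it sets is the critical one. In the fully connected case the choice is sharper than the width of the critical window. The same statements cover fully connected ferromagnets with a free field on each spin, provided that all fields have the same prescribed sign. Indeed, in the variables $\pm s_0s_i$ this family is the zero-field family on $N+1$ spins. Its volume is that of the larger complete graph, and the conclusions on the entropy and on $|m|$ are unchanged.

The mechanism is not the one suggested by two-parameter examples. The volume element does not diverge, and it is largest at $J=0$. What pushes the measure away from weak coupling is the number of ways in which many couplings can differ from one another. What stops it is the onset of order, which makes all of them harder to measure at once. Heterogeneity is essential: if all couplings are tied to a single value $\beta/d$, the Jeffreys density is proportional to $\sqrt{c_V(\beta)}/\beta$, and for the Curie--Weiss curve this is spread over the whole ordered phase. Some assumption on the degree is needed as well. On a tree the $\phi_e$ are independent, the Jeffreys couplings are independent with density $(2/\pi)\sech J$, and the limiting entropy is smooth in $\beta$.

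These results provide a null hypothesis for inference. Within the families considered here, a transition at $\beta=1$ is what almost every distinguishable model displays, so relative to the Jeffreys measure it is not by itself evidence of tuning. Theorem~\ref{window} adds predictions without adjustable parameters, against which a fitted ferromagnet can be compared.

The theorems concern the counting of models, with the number of samples sent to infinity before the size of the system. They do not assert that real data are drawn from the Jeffreys measure. They also say nothing about couplings or fields of both signs, for which the correlation inequalities used above are not all available. The case of positive couplings with fields of arbitrary sign seems the natural next step, since there the continuous transition has to compete with the coexistence of phases unrelated by symmetry.

\end{document}
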